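\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{Model-Independent Running Costs for Exact Fixed-Time Optimal Control of Strict-Feedback Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a running cost chosen without a model can force optimal trajectories to reach the origin exactly, within a time independent of the initial state. For unconstrained inputs, one continuous state penalty is constructed from the state dimension and a growth exponent alone. With any positive definite quadratic input penalty, it yields global fixed-time convergence for every smooth plant that has strict-feedback form in some unknown linear coordinates, with globally Lipschitz unmatched terms, matched terms of the given polynomial growth, and an input gain that is bounded together with its inverse. A closed-form cost with a state-dependent input weight has the same property. For saturated inputs, the usual two-power penalty with lower power $2\alpha<1$ gives exact convergence for every smooth plant with controllable linearization, uniformly on compact sets of states of finite cost. On the double integrator, that penalty fails near the origin when $2\alpha>1$, and it fails globally for all exponents. The positive results need no regularity of the value function. They cover every trajectory whose remaining cost stays within a constant factor of the optimum.
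\end{abstract}

\begin{IEEEkeywords}
Cost design, fixed-time stability, input saturation, integral reinforcement learning, nonlinear optimal control.
\end{IEEEkeywords}

\section{Introduction}

Integral reinforcement learning approximates an optimal controller without knowledge of the drift \cite{Vrabie}, and nonquadratic input penalties allow actuator limits to be respected \cite{AbuKhalaf}. In such a design, the running cost is the means by which closed-loop behavior is specified. It is therefore natural to seek a cost that produces finite-time stability \cite{Bhat}, or fixed-time stability, in which one settling bound serves all initial states \cite{Polyakov}. For the design to remain model-free, that cost must be selected before the plant is known.

Existing constructions with exact convergence use the model. Inverse-optimal designs build the cost from the dynamics and a Lyapunov function \cite{Haddad}, and their learning version first identifies the drift \cite{VuInverse}. The closest direct result is due to Weng, Chitour, and Mason \cite{Weng}. They obtain finite-time optimal feedback for linear systems from convex penalties that are homogeneous in Brunovsk\'y coordinates, and they list fixed-time stabilization as a possible extension. Related exact-arrival phenomena include compact support in higher-order problems \cite{Bernis} and finite-time turnpikes produced by nonsmooth tracking terms \cite{Gugat}.

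Vu and Doan \cite{VuDoan} proposed a model-independent alternative for saturated formations under false-data-injection (FDI) attacks. They add two powers of the coordination-error norm to the state penalty, so that the cost itself should generate fixed-time decay. Their conclusion is practical convergence on a compact region, and their comparison bounds on the value function exclude a ball around the origin. This leaves open whether their cost, or any model-independent cost, produces exact fixed-time convergence.

This paper makes three contributions. \emph{First}, a single state penalty is constructed that gives exact global fixed-time convergence for all unsaturated strict-feedback plants satisfying Assumptions~\ref{a1} and~\ref{a2}, once the dimension and growth exponent are fixed (Theorem~\ref{t2}). This class contains every controllable linear system with independent inputs. Neither the coordinates, the number of inputs, nor the controllability indices need be known. A closed-form alternative is given for a state-dependent input weight (Theorem~\ref{t3}). \emph{Second}, the penalty of \cite{VuDoan} with $\alpha<1/2$ is shown to give exact convergence for every smooth saturated plant with controllable linearization, uniformly on compact sets of states of finite cost (Theorem~\ref{t1}). \emph{Third}, the double integrator shows that the threshold $1/2$ cannot be raised, and that no choice of the two powers gives the global result (Proposition~\ref{p1}).

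\textbf{Notation:} The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the plant, the cost, and the factor $K$ of Definition~\ref{d1}, but not on the initial state or a shell index $j$. The relation $a\asymp b$ means $cb\le a\le Cb$, and $o(\cdot)$ refers to $j\to\infty$.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

Consider the unknown plant
\begin{equation}\label{plant}
\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb U\subseteq\mathbb R^m,
\end{equation}
where $\mathbb U$ is $\mathbb R^m$ or a box $\{|u_l|<\bar u_l,\ 1\le l\le m\}$.

\begin{assumption}[Regularity]\label{a1}
The maps $f,g$ are $C^2$, $f(0)=0$, and $(Df(0),g(0))$ is controllable.
\end{assumption}

The next assumption is used only for the global results.

\begin{assumption}[Strict-feedback structure with exponent $\beta>1$]\label{a2}
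One has $\mathbb U=\mathbb R^m$ and
\[
f(x)=Ax+\varphi(x)+Bh(x),\qquad g(x)=BG(x),
\]
where $(A,B)$ is controllable, $B$ has rank $m$, $G$ and $G^{-1}$ are bounded, and $|h(x)|\le C(|x|+|x|^\beta)$. The map $\varphi$ is globally Lipschitz, $\varphi(0)=0$, and for all $x$ and $k\ge1$,
\begin{equation}\label{flag}
\varphi(x+w)-\varphi(x)\in\mathcal B_k\quad\text{if }w\in\mathcal B_k,
\end{equation}
where $\mathcal B_k=\im[B\ AB\ \cdots\ A^{k-1}B]$.
\end{assumption}

Condition \eqref{flag} is the coordinate-free form of triangularity. For one input, the model is $\dot x_i=x_{i+1}+\varphi_i(x_1,\ldots,x_i)$ for $i<n$ and $\dot x_n=h(x)+G(x)u$, written in arbitrary linear coordinates.

\begin{remark}[Formations]
Both assumptions are preserved by stacking plants and by linear changes of coordinates. Suppose that the tracking-error dynamics of each follower satisfy them. Then so do the dynamics of the stacked coordination error $\chi=(\mathbf H\otimes\mathbf I)e$ of \cite{VuDoan}, since the pinned Laplacian $\mathbf H$ of a leader-rooted graph is invertible. The costs below then serve as team costs on every such graph.
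\end{remark}

Under Assumption~\ref{a2}, the input $v=h(x)+G(x)u$ gives
\begin{equation}\label{red}
\dot x=F(x)+Bv,\qquad F(x)=Ax+\varphi(x),
\end{equation}
with $|F(x)|\le C|x|$. Write $\mathcal B=\im B$. The following lemma is proved in the Appendix.

\begin{lemma}[Short-time steering]\label{steer}
There is $\tau_0\in(0,1]$ such that the following hold for \eqref{red} on $[0,\tau]$, $0<\tau\le\tau_0$, with constants independent of $\tau$.

(a) Given a solution $(\bar x,\bar v)$ and vectors $a_0,a_1$, there is a solution with $x(0)=\bar x(0)+a_0$, $x(\tau)=\bar x(\tau)+a_1$, and
\[
|x-\bar x|+|v-\bar v|\le C\tau^{-n}(|a_0|+|a_1|).
\]

(b) Given a unit vector $b\in\mathcal B$ and $s>0$, there is a solution from $sb$ to a point of $\mathcal B$ with $|x|\ge c\tau^ns$ and $|x|+|v|\le Cs/\tau$.
\end{lemma}

\subsection{Problem Formulation}

Let $L(x,u)\ge0$ be a continuous running cost. A \emph{trajectory} is a solution of \eqref{plant} on $[0,\infty)$ with $x(t)\to0$. Its remaining cost and settling time are
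\[
E(t)=\int_t^\infty L(x,u)\,ds,\qquad T=\inf\{t:E(t)=0\}.
\]
The value $V(x_0)$ is the infimum of $E(0)$ over trajectories from $x_0$. All costs below are positive for $x\ne0$, so $x(t)=0$ for $t\ge T$.

\begin{definition}[Near-optimality]\label{d1}
For $K\ge1$, a trajectory is \emph{$K$-optimal} if $E(t)\le KV(x(t))<\infty$ for all $t\ge0$.
\end{definition}

Optimal trajectories are $1$-optimal. The definition follows the ideas of quasi-minima \cite{Giaquinta} and relaxed dynamic programming \cite{Lincoln}. Replacing $L$ by a cost $L'\asymp L$ only changes $K$.

\begin{definition}[Cost-induced fixed-time stability]
The cost $L$ \emph{induces fixed-time stability} for a plant if, for each $K\ge1$, the origin is Lyapunov stable along $K$-optimal trajectories and their settling times have a common finite bound.
\end{definition}

The problem is to find one cost that does this for a whole class of plants. The bound itself must be allowed to depend on the plant, because multiplying $f$ and $g$ by $\epsilon$ multiplies every optimal settling time by $1/\epsilon$.

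\section{Model-Independent Cost Construction}

\subsection{Two-Power and Normalized Costs}

The cost of \cite{VuDoan}, without its neighbor and adversarial terms, is $Q_{\alpha\beta}(x)+\mathcal U(u)$, where
\[
Q_{\alpha\beta}(x)=x^\top\mathbf Qx+\kappa_1|x|^{2\alpha}+\kappa_2|x|^{2\beta},
\]
$\mathbf Q>0$, $\kappa_1,\kappa_2>0$, and $0<\alpha<1<\beta$. On a box, $\mathcal U$ is a positive combination of the functions $\int_0^{u_l}\tanh^{-1}(s/\bar u_l)\,ds$. On $\mathbb R^m$, take $\mathcal U(u)=u^\top\mathbf Ru$ with $\mathbf R>0$. In both cases $\mathcal U(u)\asymp|u|^2$ on $\mathbb U$. Define also the normalized cost
\begin{equation}\label{norm}
L_{\mathrm n}(x,u)=\frac{Q_{\alpha\beta}(x)+u^\top\mathbf Ru}{1+Q_{\alpha\beta}(x)}.
\end{equation}

\subsection{A Universal State Penalty}

The penalty $Q_\star$ is a radial staircase with a thin, expensive wall at each step. Each wall is pierced by narrow radial pinholes. A pinhole is cheap only if it is crossed so quickly that the drift is negligible, and this is possible only when its axis nearly lies in $\mathcal B$. Thus the plant itself determines which pinholes are open to it. Wide steps give the state room to align with $\mathcal B$, after which the input can drive it almost straight to the origin.

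Fix $0<\alpha<1/2$ and $\beta>1$, and put $\mu=\max\{60,6\beta\}$. Let $\nu(j)$ be the largest integer $k$ such that $2^k$ divides $j$. Set
\[
r_0=1,\quad r_1=4,\quad r_{j+1}=2^{2+\nu(j)}r_j\ (j\ge1),\quad M_j=2^{\mu j}.
\]
Since $\sum_{i\le j}\nu(i)\le j$, one has $4^j\le r_j\le8^j$. \emph{Shell $j$} is the set $r_j\le|x|<r_{j+1}$. For every $k$, shells with radius ratio at least $2^{k+2}$ recur every $2^k$ indices. For $j\ge1$, define
\begin{gather*}
\eta_j=2^{-10j},\qquad \sigma_j=M_j^{-j},\qquad \delta_j=\sigma_j^2,\\
\Delta_j=r_j\delta_j,\qquad \rho_j=\eta_j\delta_j,\qquad r_j^\pm=r_j\pm2\Delta_j,\\
P_j=\delta_j^{-3/2},\qquad H_j=(M_j/\Delta_j)^2.
\end{gather*}
Every positive power of $\sigma_j$ decays faster than any geometric sequence. Put
\[
d(x)=\min\Big\{\tfrac12,\ \inf_{j\ge1}\max\big\{\delta_j,\big||x|/r_j-1\big|\big\}\Big\}.
\]
Let $Q_0(x)=|x|^{2\alpha}$ for $|x|\le1$, and let $Q_0(x)=M_j(2d(x))^{-3/4}$ on shell $j$.

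\emph{Wall $j$} is the set $r_j^-\le|x|\le r_j^+$, and its \emph{core} is $\big||x|-r_j\big|\le\Delta_j$. Choose a maximal $\sigma_j$-separated subset $\mathcal N_j$ of the unit sphere. The rays through its points are the \emph{axes} of wall $j$. A \emph{pinhole} is the part of the core within distance $2\rho_j$ of an axis.

Choose continuous functions $\theta_j,\psi_j$ with values in $[0,1]$ as follows. The function $\theta_j$ is one on the core and zero off the wall. The function $\psi_j$ is zero within distance $\rho_j$ of the axes and one at distance at least $2\rho_j$ from them. Define $Q_\star=Q_0$ off the walls, and on wall $j$ let
\begin{equation}\label{Qstar}
Q_\star=(1-\theta_j)Q_0+\theta_j\big[(1-\psi_j)P_j+\psi_jH_j\big].
\end{equation}

The jumps of $Q_0$ lie inside the cores, so $Q_\star$ is continuous. On wall $j$ one has $Q_0\le P_j\le H_j$. Hence
\begin{equation}\label{lower}
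Q_\star\ge Q_0\ge c(|x|^2+|x|^{2\beta}).
\end{equation}
On the \emph{plateau} $\frac32r_j\le|x|\le\frac12r_{j+1}$, one has $d=\frac12$ and $Q_\star=M_j$. Moreover,
\begin{gather}
Q_\star(x)^{1/2}\le\frac{CM_j}{|x|\,d(x)}\quad\text{on shell }j,\label{point}\\
\int_1^{2r_j}\max_{|x|=r}Q_\star(x)^{1/2}\,dr\le CM_j.\label{radial}
\end{gather}
Indeed, \eqref{point} follows from $d\le2\delta_l$ on wall $l$ and from $|x|^2\le CM_j$ on shell $j$. In \eqref{radial}, wall $l$ contributes at most $4M_l$, and the rest of shell $l$ contributes at most $Cr_{l+1}M_l^{1/2}\le CM_l$.

\section{Stability Analysis}

\subsection{Exact Convergence Under Saturation}

\begin{theorem}[Exact convergence for $\alpha<1/2$]\label{t1}
Let Assumption~\ref{a1} hold and $0<\alpha<1/2$. Suppose that $L\ge c\min\{1,|x|^{2\alpha}\}$ everywhere and that $L\asymp|x|^{2\alpha}+|u|^2$ for $|x|\le1$, $u\in\mathbb U$. Then the origin is Lyapunov stable along $K$-optimal trajectories, and they satisfy
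\begin{equation}\label{Tloc}
T\le C\big(V(x(0))+V(x(0))^{\epsilon_0}\big),
\end{equation}
where $\epsilon_0>0$ depends only on $n$ and $\alpha$. For $L=Q_{\alpha\beta}+\mathcal U$, with or without saturation, this bound is uniform on each compact subset of $\{V<\infty\}$.
\end{theorem}

The proof uses a cutoff whose derivatives are all small in $L^p$, $p<1$. This degeneracy is known from the theory of Sobolev spaces below exponent one \cite{Peetre}. It is quantified here with the classical convolution of box functions \cite[Sec.~1.3]{Hormander}.

\begin{lemma}[Cascaded cutoff]\label{cut}
For $0<p<1$ there is $\Theta=\Theta(n,p)$ with the following property. For each $\ell\in(0,1/n]$, some $\zeta\in W^{n,\infty}(\mathbb R)$ equals one on $(-\infty,0]$, vanishes on $[1,\infty)$, and satisfies
\[
\int_0^1|\zeta^{(k)}|^p\le C\ell,\qquad |\zeta^{(k)}|\le C\ell^{-\Theta},\qquad 0\le k\le n.
\]
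\end{lemma}

\begin{proof}
Put $\lambda=1/(1-p)$, $\ell_k=\ell^{\lambda^k}$, and $b_k=\ell_k^{-1}\mathbf 1_{[0,\ell_k]}$. Let $\zeta(t)=1-\int_{-\infty}^tb_1*\cdots*b_n$. It takes values in $[0,1]$ and vanishes after time $n\ell$, which settles $k=0$.

The derivative of $b_i$ is $\ell_i^{-1}$ times a difference of two Dirac masses. Hence, for $k\ge1$, $\zeta^{(k)}$ is a sum of $2^{k-1}$ functions. Each is bounded by $(\ell_1\cdots\ell_k)^{-1}$ and supported in an interval of length $n\ell_k$. Since $p\sum_{i=1}^k\lambda^i=\lambda^k-1$,
\[
\int|\zeta^{(k)}|^p\le2^{k-1}n\,\ell_k(\ell_1\cdots\ell_k)^{-p}=2^{k-1}n\ell.
\]
Take $\Theta=\sum_{i=1}^n\lambda^i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $p=2\alpha$, and let $a=|x_0|$ be small. By a linear feedback and linear changes of coordinates, the linearization becomes a family of integrator chains \cite{Brunovsky}. For each chain, take the polynomial output matching the initial state and multiply it by $\zeta$, with $\ell=a^{1/(4\Theta)}$. This gives a solution $(\tilde x,\tilde u)$ of the linearization from $x_0$ to zero on $[0,1]$, with
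\[
\int_0^1|\tilde x|^p\le Ca^p\ell,\qquad |\tilde x|+|\tilde u|\le Ca^{3/4}.
\]
In particular, $\tilde u\in\mathbb U$.

Apply $\tilde u$ to \eqref{plant}. Gronwall's inequality gives $|x|\le Ca^{3/4}$. The linearization error is therefore at most $Ca^{3/2}$, and so $|x-\tilde x|\le Ca^{3/2}$. Thus $|x(1)|\le a/2$, and the cost incurred is at most
\[
C(a^p\ell+a^{3p/2}+a^{3/2})\le Ca^{p+\epsilon},\quad \epsilon=\min\{\tfrac1{4\Theta},\tfrac p2\}.
\]
Repeating this step proves that $V(x)\le C|x|^{p+\epsilon}$ on a ball $|x|\le r$.

Along a $K$-optimal trajectory, $\dot E\le-c$ outside that ball. Inside it, $\dot E\le-c|x|^p\le-cE^{p/(p+\epsilon)}$. Therefore
\begin{equation}\label{decay}
\dot E\le-c\min\{1,E^{p/(p+\epsilon)}\},
\end{equation}
which gives \eqref{Tloc} with $\epsilon_0=\epsilon/(p+\epsilon)$. In the unit ball,
\begin{equation}\label{speed}
\big|\tfrac{d}{dt}|x|^2\big|\le C(|x|^2+|u|^2)\le CL.
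\end{equation}
Hence $|x(t)|^2\le|x(0)|^2+CKV(x(0))$ for small $x(0)$, which proves Lyapunov stability.

Finally, let $L=Q_{\alpha\beta}+\mathcal U$ and $V(x_0)<\infty$. Some input of finite cost brings $x_0$ into $|x|<r/2$. The same input brings nearby states into $|x|<r$ at bounded cost. Thus $V$ is locally bounded on $\{V<\infty\}$.
\end{proof}

\begin{remark}[Existence]
Under these hypotheses, $K$-optimal trajectories exist for every $K>1$ from every $x_0$ with $V(x_0)<\infty$. Follow a trajectory of cost at most $(1+\epsilon)V(x_0)$ until its remaining cost is $V(x_0)/2$, and then restart. Along this arc $V\ge(\frac12-\epsilon)V(x_0)$, while the excess costs of all arcs total at most $2\epsilon V(x_0)$. The same estimates hold from each restart. The concatenation tends to zero because \eqref{speed} gives $V\ge c\min\{1,|x|^2\}$.
\end{remark}

\subsection{Global Fixed-Time Convergence}

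\begin{theorem}[Universality of $Q_\star$]\label{t2}
Fix $n$, $0<\alpha<1/2$, and $\beta>1$, and let $Q_\star$ be given by \eqref{Qstar}. For every $m$, every $\mathbf R>0$, and every plant satisfying Assumptions~\ref{a1} and~\ref{a2} with exponent $\beta$, the cost
\[
L=Q_\star(x)+u^\top\mathbf Ru
\]
admits an optimal trajectory from every state and induces fixed-time stability.
\end{theorem}

By \eqref{lower}, $L\asymp Q_\star+|v|^2$. In the next three lemmas, the plant is therefore \eqref{red}, the cost is $Q_\star+|v|^2$, and $V$ is the corresponding value. Lemma~\ref{steer}(a) with $\bar x=0$ shows that $V$ is bounded on bounded sets. A \emph{large} index is one above a threshold that may depend on the plant.

\begin{lemma}[Descent along the actuated subspace]\label{dive}
For large $j$, if $2r_j\le|x|\le r_{j+1}^-$ and $\dist(x,\mathcal B)\le\eta_j/50$, then $V(x)\le CM_j^{2/3}$.
\end{lemma}

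\begin{proof}
Let $b$ be the unit vector along the projection of $x$ onto $\mathcal B$. Apply $Bv=-Ub$, with $U=M_j^{1/2}$, until the radius is $r_j^+$. Over a time $2r_{j+1}/U$, the displacement due to $F$ is at most $Cr_{j+1}^2/U=o(\eta_j)$. The state thus stays within $\eta_j/45$ of the ray through $b$, and its radius decreases at speed $(1+o(1))U$. The duration lies between $1/U$ and $2r_{j+1}/U$.

The endpoint is within $2r_j\sigma_j$ of a point $r_j^+\omega$ with $\omega\in\mathcal N_j$. Lemma~\ref{steer}(a) moves the endpoint there, changing the state and input by at most $CU^nr_j\sigma_j=o(\eta_j)$. The radius still decreases at speed at least $U/2$, so the corrected arc stays between the two walls. Since $|s|^{-3/4}$ is locally integrable, the cost of this arc is at most
\[
Cr_{j+1}(M_j+U^2)/U\le CM_j^{2/3}.
\]
Also, $r_j^+\omega$ is within $\eta_j/40$ of the ray through $b$. Hence $|\omega-b|\le\eta_j/(20r_j)$.

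Next apply $Bv=-P_j^{1/2}b$ until the radius is $r_j^-$. This takes time at most $5\Delta_jP_j^{-1/2}$. The distance from the axis $\omega$ stays below
\[
5\Delta_j|\omega-b|+Cr_j\Delta_jP_j^{-1/2}\le\rho_j/4+o(\rho_j).
\]
Thus $Q_\star\le P_j$ on this arc, and its cost is at most $C\Delta_jP_j^{1/2}=o(1)$. Its endpoint is within $\eta_j\le\eta_{j-1}/50$ of $\mathcal B$, so it satisfies the hypothesis with index $j-1$. Repeat down to a fixed index, where $V$ is bounded, and sum the geometric series.
\end{proof}

\begin{lemma}[Cheap crossings force alignment]\label{toll}
There are $c_*\in(0,1]$ and $C_*$ such that, for large $j$, the following holds. If an arc in wall $j$ goes from radius $r_j^+$ to radius $r_j^-$ at cost at most $c_*M_j$, then its endpoint satisfies $V\le C_*M_j^{2/3}$.
\end{lemma}

\begin{proof}
Take a subarc in the core that goes from radius $r_j+\Delta_j$ to radius $r_j-\Delta_j$. Outside the pinholes, $Q_\star=H_j\ge r_j^2$, so
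\[
|\dot x|\le C(r_j+|v|)\le CH_j^{-1/2}(Q_\star+|v|^2).
\]
The length traveled outside the pinholes is thus at most $Cc_*\Delta_j$. Choose $c_*$ so that this is at most $\Delta_j/2$.

Distinct pinholes are at distance at least $cr_j\sigma_j>\Delta_j$. The subarc therefore meets exactly one pinhole, with axis $\omega$, say. Its first and last points $x_1,x_2$ in that pinhole satisfy $|x_1|-|x_2|\ge3\Delta_j/2$. Consequently,
\[
x_1-x_2=s\omega+w,\qquad |s|\ge\Delta_j,\quad |w|\le4\rho_j.
\]

Since $Q_\star\ge P_j$ on the core, the subarc lasts at most $M_j/P_j$. Only $F$ moves the state transversally to $\mathcal B$, and hence
\[
\dist(x_1-x_2,\mathcal B)\le Cr_jM_j\delta_j^{3/2}\le\rho_j.
\]
It follows that $\dist(\omega,\mathcal B)\le5\rho_j/\Delta_j=5\eta_j/r_j$, and that $\dist(x_2,\mathcal B)\le6\eta_j$.

On the whole wall, $Q_\star\ge cM_j\delta_j^{-3/4}$. The whole arc therefore lasts at most $C\delta_j^{3/4}$, and its distance from $\mathcal B$ changes by $o(\eta_j)$. Its endpoint is within $7\eta_j\le\eta_{j-1}/50$ of $\mathcal B$. Apply Lemma~\ref{dive} with index $j-1$.
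\end{proof}

\begin{lemma}[Cost of alignment]\label{align}
(a) For each $\epsilon>0$ there is $k$ such that $V\le\epsilon M_j$ on the sphere $|x|=2r_j$, for all sufficiently large multiples $j$ of $2^k$.

(b) For large $j$, $V(x)\le CM_jd(x)^{-1/2}$ on shell $j$.
\end{lemma}

\begin{proof}
In both parts, let $x_0$ be the initial state and choose a unit vector $b\in\mathcal B$ with $b^\top x_0\ge0$.

(a) Fix $\tau=\min\{\tau_0,\epsilon/2\}$ and a constant $\Lambda$ specified below. Apply $Bv=M_j^{1/2}b$ for a time $\Lambda r_jM_j^{-1/2}$. The displacement due to $F$ is $o(1)$. The radius therefore stays in $[\frac32r_j,(\Lambda+3)r_j]$, and the endpoint is $\Lambda r_jb+a_0$ with $|a_0|\le3r_j$.

Take the solution of Lemma~\ref{steer}(b) with $s=\Lambda r_j$, and shift its initial point by $a_0$ using Lemma~\ref{steer}(a). The resulting arc reaches $\mathcal B$ in time $\tau$ and satisfies
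\[
|x|\ge(c\tau^n\Lambda-3C\tau^{-n})r_j,\qquad |x|+|v|\le\Lambda'r_j,
\]
where $\Lambda'\ge\Lambda+3$ is independent of $j$. Choose $\Lambda$ so that the lower bound is at least $2r_j$. Then choose $k$ with $2^{k+1}\ge\Lambda'$.

If $2^k$ divides $j$, both arcs lie on the plateau of shell $j$. By Lemma~\ref{dive},
\[
V(x_0)\le C\Lambda r_jM_j^{1/2}+\tau M_j+(\Lambda'r_j)^2+CM_j^{2/3}.
\]
The right-hand side is $(\tau+o(1))M_j$.

(b) Take $k$ from (a) with $\epsilon=1$, and let $i$ be the first multiple of $2^k$ greater than $j$. Then $M_i\le CM_j$ and $r_i\le C8^j$. Write $r=|x_0|$ and $d_0=d(x_0)$. It suffices to reach radius $2r_i$ at cost at most $CM_jd_0^{-1/2}$.

Put $U=(M_j/d_0)^{1/2}$ and $\vartheta=d_0^{1/2}/10$. Follow any solution of the continuous feedback $Bv=S(x)b$, where $S=U+Q_\star^{1/2}$, until the radius is $2r_i$. In the parameter $s=\int S\,dt$,
\[
x'=b+F/S,\qquad |F/S|\le Cr_i/U\le\vartheta/4.
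\]
Let $a=b^\top x$. Then $a\ge s/2$ and $|x'|\le2$, and the derivative of $|x|$ differs from $a/|x|$ by at most $\vartheta/4$. In particular, $s\le4r_i$. The cost is at most $C\int(U+Q_\star^{1/2})\,ds$, and the term $U$ contributes at most $CM_jd_0^{-1/2}$.

To bound the other term, split the arc at the first $s$ with $a\ge\vartheta r$. The first part has $s\le2\vartheta r$ and $|x|\ge r/2$. Its radius changes at rate at most $3\vartheta$, hence by at most $0.06\,d_0r$ in total. Since $d$ is $\frac32$-Lipschitz as a function of $\log|x|$, one has $d\ge d_0/2$ there. By \eqref{point}, this part contributes at most
\[
C\vartheta r\,M_j/(rd_0)\le CM_jd_0^{-1/2}.
\]
On the second part, $|x|\le r+2s\le a/\vartheta+4a\le2a/\vartheta$. The radius therefore increases at rate at least $\vartheta/4$. By \eqref{radial}, this part contributes at most $CM_i/\vartheta\le CM_jd_0^{-1/2}$.
\end{proof}

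\begin{proof}[Proof of Theorem~\ref{t2}]
By \eqref{red} and \eqref{lower}, $|\frac d{dt}|x|^2|\le CL$ holds globally. A minimizing sequence for $L$ thus has bounded states and $L^2$-bounded inputs. Along a subsequence, the inputs converge weakly and the states converge locally uniformly to a solution of \eqref{plant}. By lower semicontinuity, its cost is at most the infimum. It tends to zero because $|x|^2$ and its derivative are integrable. This proves existence.

Theorem~\ref{t1} gives Lyapunov stability and a uniform settling bound on each bounded set. It remains to show that a fixed ball is reached in bounded time.

After enlarging $K$, use the cost $Q_\star+|v|^2$. Take $k$ from Lemma~\ref{align}(a) with $\epsilon=c_*/K$. Fix a multiple $j_0\ge2$ of $2^k$ so large that the preceding lemmas apply from $j_0$ on and
\begin{equation}\label{chain}
KC_*M_l^{2/3}\le c_*M_{l-1},\qquad l>j_0.
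\end{equation}
Consider a $K$-optimal trajectory starting in shell $j>j_0$. For $l<j$, let $t_l$ be the first time at which $|x|=r_l^-$.

\emph{Step 1: Leaving the vicinity of a wall.} On shells $j-1$, $j$, and $j+1$, Lemma~\ref{align}(b) and the definition of $Q_0$ give
\[
E\le C_1M_jd^{-1/2},\qquad Q_\star\ge cM_jd^{-3/4}.
\]
While $E>2C_1M_j$, the state cannot meet the plateaus of these shells, so it remains in their union. During that time,
\[
\tfrac d{dt}(E/M_j)\le-c\,(E/M_j)^{3/2}.
\]
Hence $E\le2C_1M_j$ after a time $C_2$ that is independent of the initial state.

\emph{Step 2: Alignment.} Let $i$ be the largest multiple of $2^k$ smaller than $j$. Then $i\ge j_0$ and $j-i\le2^k$. Before $t_i$ one has $Q_\star\ge M_{i-1}$, and therefore
\[
t_i\le C_2+2C_1M_j/M_{i-1}\le C.
\]
The trajectory meets the sphere $|x|=2r_i$ before it enters wall $i$. From then on, $E\le c_*M_i$ by Lemma~\ref{align}(a). Apply Lemma~\ref{toll} to the arc that starts at the last visit to radius $r_i^+$ before $t_i$ and ends at $t_i$. This gives $E(t_i)\le KC_*M_i^{2/3}$.

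\emph{Step 3: Descent.} Suppose that $E(t_l)\le KC_*M_l^{2/3}$ and $l>j_0$. By \eqref{chain}, Lemma~\ref{toll} applies to wall $l-1$, so the same bound holds with index $l-1$. Moreover,
\[
t_{l-1}-t_l\le E(t_l)/M_{l-2}\le CM_l^{-1/3}.
\]
By induction,
\[
t_{j_0}\le t_i+C\sum_{l>j_0}M_l^{-1/3}\le C.
\]
Theorem~\ref{t1}, applied from the sphere $|x|=r_{j_0}^-$, completes the proof.
\end{proof}

\subsection{Closed-Form Cost and Approximate Policies}

The walls are unnecessary when the input weight may depend on the state.

\begin{theorem}[Universality of the normalized cost]\label{t3}
If $0<\alpha<1/2$, the cost \eqref{norm} induces fixed-time stability for every plant satisfying Assumptions~\ref{a1} and~\ref{a2} with exponent $\beta$.
\end{theorem}

\begin{proof}
Let $|x_0|=r\ge1$. Lemma~\ref{steer}(a) steers $x_0$ to zero in time $\tau_0r^{-(\beta-1)/n}$ with $|v|\le Cr^\beta$. Stop when the radius first equals $r/2$. Until then, $|u|^2\le C(|v|^2+|h|^2)\le CQ_{\alpha\beta}$, so $L_{\mathrm n}\le C$. Repeat until the unit ball is reached. The durations have a geometrically bounded sum, and $V$ is bounded on the unit ball by Lemma~\ref{steer}(a). Hence $V$ is bounded on $\mathbb R^n$, and Theorem~\ref{t1} applies.
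\end{proof}

Definition~\ref{d1} also accommodates relative errors in the integral Bellman--Isaacs equation and a class of actuator attacks.

\begin{corollary}[Approximate critics and FDI signals]\label{c1}
Let $L$ be $Q_{\alpha\beta}+\mathcal U$ in the setting of Theorem~\ref{t1}, or the cost in the setting of Theorem~\ref{t2}. Consider a solution on $[0,\infty)$ with $V(x(0))<\infty$ and $u=u_c+u_a$, where $u_c\in\mathbb U$ is the command and $u_a$ is an attack. Let $L_c=L(x,u_c)$ be locally integrable. Suppose that a critic $0\le\hat V\le CV$ satisfies
\[
\hat V(x(t'))-\hat V(x(t))+\int_t^{t'}\!(L_c-\gamma^2|u_a|^2)\le\epsilon_1\!\int_t^{t'}\!L_c
\]
for all $t<t'$, and that $\gamma^2|u_a|^2\le\epsilon_2L_c$, where $\gamma>0$ and $\epsilon_1+\epsilon_2<1$. Then the settling bound of the respective theorem holds, with constants depending also on these parameters.
\end{corollary}

\begin{proof}
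The two inequalities give $\int_t^\infty L_c\le CV(x(t))$. Together with the bounds already proved for $V$ and $L$, this yields \eqref{decay} for $E=\int_t^\infty L_c$. Thus \eqref{Tloc} holds and $x\to0$. In the setting of Theorem~\ref{t2}, $L(x,u)\le CL_c$, so the solution is $K$-optimal for some $K$ independent of the initial state.
\end{proof}

\section{Double-Integrator Example}

The simplest second-order follower explains both the restriction $\alpha<1/2$ and the need to go beyond the two-power cost. Consider $\ddot y=u$ with cost $q(r)+u^2$, where $r=(y^2+\dot y^2)^{1/2}$. Let $q$ be continuous, increasing, and $C^1$ on $(0,\infty)$, with $q(0)=0$ and $q(r)\ge cr^2$. Optimal trajectories exist as in Theorem~\ref{t2}.

\begin{proposition}[Limits of radial power penalties]\label{p1}
Suppose that, near one end of $(0,\infty)$, one has $rq'(r)\ge pq(r)$ for some $p>1$, and that $q(r)/r^2\to\infty$ at that end. There is $\varrho>0$ such that every optimal trajectory starting at rest from $y=Y>0$ satisfies
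\[
y(t)\ge Ye^{-\varrho t}
\]
in the following range. If the end is zero, it holds for all $t\ge0$ when $Y$ is small. If the end is infinity, it holds for large $Y$ until $y$ reaches a level independent of $Y$.
\end{proposition}

\begin{proof}
Write $w=-\dot y$ and $k=q'(r)/r$. Scaling a tail of the trajectory by a factor in $[0,1]$ does not increase its cost. Each initial arc is therefore optimal, with free final time, among arcs that end on the segment joining its endpoint to the origin. Before the origin is reached, the maximum principle and its transversality conditions give a costate $\lambda$ with
\begin{equation}\label{pmp}
2\dot u=\lambda-kw,\quad q=u^2+\lambda w,\quad \lambda y+2uw\ge0.
\end{equation}
The extremal is normal because the input is unconstrained and the system is controllable.

Choose $\varrho\ge1$ and $c_0>0$ with $p\varrho^2/(1+\varrho^2)=1+2c_0$. Let $I$ be a neighborhood of the given end on which $rq'\ge pq$ and $c_0q\ge2\varrho^2r^2$. In the cone $w\ge\varrho y\ge0$, with $r\in I$, one has $kw^2\ge(1+2c_0)q$. Since $\lambda w\le q$, \eqref{pmp} gives
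\begin{equation}\label{udot}
\dot u\le-c_0q/w\le-2\varrho^2w=2\varrho^2\dot y.
\end{equation}

Suppose that the trajectory first meets the line $w=\varrho y$ at $y=y_0>0$. At that time $z:=\frac d{dt}(w-\varrho y)=\varrho w-u\ge0$, so $u\le\varrho^2y_0$. By \eqref{udot}, $\dot z\ge\varrho z+\varrho^2w>0$. While $r\in I$, the trajectory thus remains in the cone, and it reaches $y=0$ in finite time with $w>0$. Integrating \eqref{udot} gives
\[
u\le\varrho^2(2y-y_0).
\]
Hence $u<0$ when $y=0$, contradicting the last relation in \eqref{pmp}.

It remains to check that $r\in I$ during this argument. At zero, this follows from \eqref{speed} when $Y$ is small. At infinity, $w\ge y_0/2$ while $y\ge y_0/2$, and $w$ increases afterward because $u\le0$. So $r\in I$ whenever $y_0$ exceeds a fixed level. In the stated ranges the line is never met, and $\dot y>-\varrho y$.
\end{proof}

The penalty $q=r^2+\kappa_1r^{2\alpha}+\kappa_2r^{2\beta}$ always satisfies the hypothesis at infinity. The time needed to reach any fixed ball then grows at least logarithmically with $Y$, for all positive gains and all $0<\alpha<1<\beta$. The hypothesis at zero holds when $1/2<\alpha<1$, and some optimal trajectories then never settle. This range includes the value $\alpha=0.65$ used for second-order followers in \cite{VuDoan}. There is no conflict with the practical convergence on compact sets stated there.

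\section{Discussion and Limitations}

Theorem~\ref{t2} is an existence result for the standard additive form of the cost. The fine structure of $Q_\star$ is not intended for numerical use, and \eqref{norm} is the simpler choice. The costs are nonconvex, so optimal trajectories need not be unique and no continuity of an optimal feedback is claimed. No learning algorithm is analyzed. Corollary~\ref{c1} states what a learned critic must achieve, and it covers only attacks dominated by the running cost. Exact rejection of persistent attacks is not proved.

The restriction to compact sets under saturation is unavoidable in general. If $f$ and $g$ grow at most linearly and $u$ is bounded, then $1+|x(t)|\ge e^{-Ct}(1+|x(0)|)$ for every input. The borderline value $\alpha=1/2$ is not decided here. For formations, the results concern team-optimal trajectories and do not establish a distributed Nash equilibrium.

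\section{Conclusion}

Exact fixed-time optimal control does not require a model-based cost. For unsaturated strict-feedback plants satisfying Assumptions~\ref{a1} and~\ref{a2}, one state penalty works for all plants of a given dimension and growth exponent, as does a normalized two-power cost. Under saturation, the unmodified two-power cost with $\alpha<1/2$ gives exact convergence on compact sets of states of finite cost for every smooth plant with controllable linearization. The double integrator shows that this threshold cannot be raised.

\appendices
\section{Proof of the Steering Lemma}

The argument uses the standard high-gain scaling of triangular systems \cite{Gauthier}. Put $(A,B)$ in Brunovsk\'y form \cite{Brunovsky}, absorbing the linear feedback into $\varphi$. This preserves \eqref{flag}. Give depth zero to the directly actuated coordinates, and depth $k$ to those $k$ integrations further along a chain. The space $\mathcal B_k$ is spanned by the coordinates of depth less than $k$. By \eqref{flag}, the components of $\varphi$ at depth $k$ depend only on coordinates of depth at least $k$.

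Let $D$ be diagonal, with entry $\tau^k$ at depth $k$. Set $x=D\xi$ and $w=\tau v$, and rescale time to $[0,1]$. Then
\[
\xi'=A\xi+Bw+\varphi_\tau(\xi),\qquad \varphi_\tau(\xi)=\tau D^{-1}\varphi(D\xi).
\]
The map $\varphi_\tau$ vanishes at zero and has Lipschitz constant at most $C\tau$.

For $e'=Ae+Bw+\psi$ with prescribed endpoints, the minimum-energy solution $(e,w)$ is a bounded linear function of $(e(0),e(1),\psi)$ in the supremum norm. For (a), take endpoints $D^{-1}a_0$ and $D^{-1}a_1$, and put $\psi=\varphi_\tau(\bar\xi+e)-\varphi_\tau(\bar\xi)$. For small $\tau$ this defines a contraction in $e$. Its fixed point satisfies $|e|+|w|\le C\tau^{1-n}(|a_0|+|a_1|)$. Undoing the scaling proves (a).

For (b), let $b_i$ be the component of $b$ in chain $i$, which has length $k_i$. The chain outputs
\[
y_i(t)=b_i\,t^{k_i-1}(1-t)^{k_i-1}/(k_i-1)!
\]
define a solution $\xi_b$ of the linear system from $b$ to a point of $\mathcal B$. It never vanishes on $[0,1]$, so by compactness $|\xi_b|\ge c$ uniformly over unit vectors $b\in\mathcal B$. Apply the same contraction with zero endpoints and $\psi=\varphi_\tau(s\xi_b+e)$. It gives $|e|+|w|\le C\tau s$. For small $\tau$, the solution $\xi=s\xi_b+e$ satisfies $cs\le|\xi|\le Cs$ and has input at most $Cs$. Since $D$ is the identity on $\mathcal B$, undoing the scaling proves (b). \hfill$\square$

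\end{document}
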